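\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\nK}{n_{\mathcal K}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{\bf A Short Proof of the Regret Bound for\\
Knowledge Transfer in Batch $Q^*$ Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer Fitted $Q$-Iteration learns a policy for a task with little data by
pooling it with related tasks and correcting the pooled fit with a lasso. Chen,
Chen and Jing bounded its regret under sieve approximation. We give a short proof
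of their bound, which compares the algorithm with exact value iteration and
reduces the analysis to two scalar recursions. The theorem needs a correction: two
conditions used in the original proof are missing from its statement, and we show
by counterexamples that neither can be omitted. Under these conditions, and with
at most polynomially many iterations, we obtain the stated rate with no loss. The
argument also gives the stated rate for heterogeneous transitions when the
heterogeneity constant is bounded, as it is for B-splines.
\end{abstract}

\section{Introduction}

A policy for a new market or a new patient population must often be learned from
a few recorded trajectories, while many more are available from related settings.
For this problem \citet{ccj}, hereafter CCJ, proposed Transfer Fitted
$Q$-Iteration (\textsc{TransFQI}). Each iteration fits one regression to all tasks
and then corrects it, task by task, with a lasso. Their main result (Theorem~4.5)
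bounds the regret by the sum of an approximation bias, an estimation error at the
pooled sample size, a task-difference bias and a geometrically small algorithmic
error. Their Theorem~4.6 extends it to tasks with different transitions.

The difficulty is feedback: the errors of one iteration enter the next as
additional differences between the tasks. CCJ center each regression at the
Bellman image of the previous random iterate. They therefore need the iterates to
stay bounded in sup norm and close to one another in $\ell_1$, two properties that
they verify only for the initial estimators. Their proof also draws on an
error-propagation lemma, concentration lemmas for mixing chains and a regret lemma
from three other papers.

Our proof needs neither property and none of these lemmas. We center each
regression at exact value iteration, which is deterministic and bounded, and we
measure errors in a norm that is equivalent to the $L^2$ norm and in which the
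Bellman operator contracts. One observation then controls the feedback. Below a
certain level $L$, the lasso penalty absorbs it along with the noise. Above that
level, it costs at most a multiple of $L$. The errors thus obey recursions of the
form
\[
x_\tau\le\gamma_1x_{\tau-1}+C\big(\eps+L\,\II\{x_{\tau-1}>cL\}\big),
\qquad x_0=0,\quad\gamma_1<1,
\]
and these force $x_\tau=O(\eps)$ whatever the value of $L$. Apart from standard
properties of the basis, the only nonelementary input is the matrix Freedman
inequality.

Read literally, the theorem of CCJ is false (Proposition~\ref{prop:false}), so we
prove a corrected statement. The algorithm, the tuning and the rate are unchanged.
We add a sample-size condition for each task and a condition on the basis. The
original proof uses both in a stronger form, and neither can be omitted. We also
take the number of iterations to be at most polynomial in the sieve dimension, a
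restriction that we do not show to be necessary. In the heterogeneous extension,
if the heterogeneity constant diverges, our estimation error may exceed the stated
one by the square root of a logarithm.

\subsection{Literature and Organization}

\noindent\textbf{Batch Reinforcement Learning.}
Error propagation for fitted iteration is developed in \citet{munos} and
\citet{fan}. Our norm is a variant of the supremum over admissible distributions
used by \citet{chenjiang}, and the regret identity is that of \citet{kakade}.
Splitting a value function into a fixed reference and a remainder of small
variance is familiar from variance-reduced value iteration \citep{sidford}.
\citet{shi} control sieve Gram matrices through mixing. We use instead the
standard reduction of a Markov sum to a martingale (see \citealp{peng}, for the
matrix case) and the inequality of \citet{tropp}.

\medskip\noindent\textbf{Transfer Learning.}
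Lasso correction of a fit to auxiliary data is studied by \citet{bastani} and
\citet{licaili}. Lemma~\ref{lem:lasso} is a deterministic form of the familiar
bound for that step. For one round of penalized multi-task learning, \citet{duan}
show that the estimator pools close tasks and otherwise stays near the single-task
fits. We carry a dichotomy of this kind through the Bellman iterations.

\medskip\noindent\textbf{Transfer Learning for RL.}
The model, the algorithm, the discrepancy measures and the rate are due to CCJ, as
is the device of expanding Bellman images through the sieve coefficients of the
transition density. \citet{luo} analyze a different, jointly fitted estimator in
the same framework. We know of no other proof of the bound for \textsc{TransFQI}.

\medskip\noindent\textbf{Organization.}
Sections~\ref{sec:model} and~\ref{sec:algo} recall the model and the algorithm,
and Section~\ref{sec:theory} states the results. All proofs are in the
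supplementary materials, which follow the references.

\section{Statistical Framework}\label{sec:model}

\paragraph{Mathematical Framework for RL.}
Tasks $k=0,\dots,K$ are Markov decision processes with a common state space
$\mathcal X\subset\mathbb R^d$, action space $\{1,\dots,m\}$ and discount factor
$\gamma\in[0,1)$. Task $k$ has mean reward $r^{(k)}$, transition density
$\rho^{(k)}$ and initial density $\nu^{(k)}$. Put
\[
P^{(k)}g(x,a)=\int g(x')\rho^{(k)}(x'\mid x,a)\,dx',\qquad
\mathcal T^{(k)}Q=r^{(k)}+\gamma P^{(k)}\max_aQ(\cdot,a).
\]
Task $0$ is the target, and $v^\pi$ is the expected discounted return of a policy
$\pi$ on it. An optimal policy $\pi^*$ is greedy for the fixed point $Q^*$ of
$\mathcal T^{(0)}$.

\paragraph{The Target and Source RL Data.}
Each task supplies i.i.d.\ trajectories of length $T$, independently of the other
tasks. The trajectories of task $k$ are split into batches
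$\mathcal S^{(k)}_1,\dots,\mathcal S^{(k)}_\Upsilon$, each containing $n_k$
transitions $(X_i,A_i,R_i,X_i')$. We write $\nK=\sum_{k=0}^Kn_k$ and
$\alpha_k=n_k/\nK$.

\section{Transfer FQI with Sieve Function Approximation}\label{sec:algo}

Given basis functions $\phi=(\phi_1,\dots,\phi_p)^\top$, let
$\xi(x,a)\in\mathbb R^{mp}$ have $\phi(x)$ in its $a$-th block and zeros
elsewhere, and write $\xi_i=\xi(X_i,A_i)$. The iterates are
$\hat Q^{(k)}_\tau=\xi^\top\hat\beta^{(k)}_\tau$, with nonrandom initial values.
Iteration $\tau=1,\dots,\Upsilon$ forms the responses
$Y_i=R_i+\gamma\max_a\hat Q^{(k)}_{\tau-1}(X_i',a)$ for
$i\in\mathcal S^{(k)}_\tau$ and computes
\begin{align*}
\textsc{Step I:}\quad&\hat w_\tau\in\arg\min_w\
 \sum_k\sum_{i\in\mathcal S^{(k)}_\tau}(Y_i-\xi_i^\top w)^2,\\
\textsc{Step II:}\quad&\hat\delta^{(k)}_\tau\in\arg\min_\delta\
 \frac1{2n_k}\sum_{i\in\mathcal S^{(k)}_\tau}
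 \big(Y_i-\xi_i^\top(\hat w_\tau+\delta)\big)^2+\lambda_k\|\delta\|_1 .
\end{align*}
It then sets $\hat\beta^{(k)}_\tau=\hat w_\tau+\hat\delta^{(k)}_\tau$. The output
$\hat\pi_\Upsilon$ is greedy for $\hat Q^{(0)}_\Upsilon$.

\section{Theory}\label{sec:theory}

The first two assumptions describe the setting of CCJ.

\begin{assumption}\label{as:data}
The following hold for every task $k$.
\begin{enumerate}
\item[(a)] Given the past, the action is drawn from a behavior policy
$b^{(k)}(\cdot\mid X_t)$ and the next state from $\rho^{(k)}(\cdot\mid X_t,A_t)$.
\item[(b)] The state chain has a stationary density $\mu^{(k)}$, and $\mu^{(k)}$
and $\nu^{(k)}$ are bounded away from $0$ and $\infty$. The chain is geometrically
ergodic: for some $\varrho<1$,
$\int\|\PP(X_t\in\cdot\mid X_0=x)-\mu^{(k)}\|_{\rm TV}\,\mu^{(k)}(x)\,dx
\le C\varrho^t$.
\item[(c)] The eigenvalues of
$\Sigma_k=T^{-1}\sum_{t<T}\EE[\xi\xi^\top(X_t,A_t)]$ lie in
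$[c_\Sigma^{-1},c_\Sigma]$.
\item[(d)] Given the past and $(X_t,A_t)$, the noise $R_t-r^{(k)}(X_t,A_t)$ is
centered and $\sigma_\eta^2$-sub-Gaussian.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:sieve}
The functions $r^{(k)}(\cdot,a)$ and $\rho^{(k)}(x'\mid\cdot,a)$ lie in a fixed
H\"older ball of order $\kappa>0$, and $|r^{(k)}|\le R_{\max}$. The basis has the
usual properties of B-splines and wavelets \citep{huang,shi}: we have
$\sup_x\|\phi(x)\|_2^2\le Cp$ and $\|\int\phi\phi^\top\|_2\le C$, and there are
coefficient vectors with
\[
\|r^{(k)}-\xi^\top\beta^{(k)}_r\|_\infty+
\sup_{x'}\|\rho^{(k)}(x'\mid\cdot)-\xi^\top\beta^{(k)}_\rho(x')\|_\infty
\le Cp^{-\kappa/d}.
\]
\end{assumption}

The next assumption lists what we add to their statement. Let
$\omega=\max_j\int|\phi_j|$.

\begin{assumption}\label{as:new}
{\rm(a)} $p\log p/n_k\to0$ for every $k$.
{\rm(b)} $\sup_{k,x'}\|\beta^{(k)}_\rho(x')\|_1\le C/\omega$.
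{\rm(c)} $\Upsilon\le p^{C}$.
\end{assumption}

\begin{rmk}
The proof of CCJ uses (a) when it takes the sample Gram matrix of every task to be
well conditioned. It also bounds $\|\int g\beta_\rho\|_1$ by $C\int|g|$. That step
amounts to $\sup_{x'}\|\beta_\rho(x')\|_1\le C$, which implies (b) because
$\omega=O(1)$. Condition (c) serves only in a union bound. The algorithmic error
falls below $p^{-\kappa/d}$ after $O(\log p)$ iterations, so (c) allows far more
iterations than are useful.
\end{rmk}

\begin{rmk}
Condition (b) is automatic for B-splines on quasi-uniform knots. Their supports
have volume $O(1/p)$, so $\omega=O(p^{-1/2})$, while
$\|\beta_\rho\|_1\le\sqrt{mp}\,\|\beta_\rho\|_2=O(\sqrt p)$. It also holds for
sufficiently regular multiresolution wavelets when $\kappa>d/2$, since level $j$
has $O(2^{jd})$ coefficients of size $O(2^{-j(\kappa+d/2)})$.
\end{rmk}

As in the original proof, $K$ and $\gamma$ are fixed and implied constants may
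depend on them. We let $p\to\infty$, since the bounds are trivial for bounded $p$.

\subsection{Theoretical Results for Transition Homogeneous Tasks}

Here the tasks share $\rho$, $\nu$ and $b$, and hence $\beta_\rho$ and $\Sigma_k$.
Their discrepancy is $h_r=\max_k\|\beta^{(k)}_r-\beta^{(0)}_r\|_1$.

\begin{theorem}\label{thm:homo}
Let Assumptions \ref{as:data}--\ref{as:new} hold and let $p\log^2\nK/\nK\to0$.
Suppose that $\|\hat Q^{(k)}_0\|_\infty\le R_{\max}/(1-\gamma)$ and
$\|\hat\beta^{(k)}_0-\hat\beta^{(0)}_0\|_1=O(h_r)$ for all $k$. Take
$\lambda_k=c_\delta\sqrt{\log p/n_k}$ with $c_\delta$ a large enough constant.
Then, with $H=h_r$,
\begin{multline}\label{eq:rate}
v^{\pi^*}-v^{\hat\pi_\Upsilon}=O_\PP\bigg(\frac1{(1-\gamma)^2}\bigg[
p^{-\kappa/d}+\sqrt{\frac p{\nK}}\\
+\sqrt{\frac{p\log p}{n_0}}\wedge\sqrt H\Big(\frac{\log p}{n_0}\Big)^{1/4}
\wedge H\bigg]+\frac{\gamma^\Upsilon R_{\max}}{(1-\gamma)^2}\bigg).
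\end{multline}
\end{theorem}

CCJ also require $h_r\sqrt{\log p/n_0}\to0$. This follows from
Assumption~\ref{as:new}(a), because $h_r=O(\sqrt p)$, but it cannot replace that
assumption.

\begin{proposition}\label{prop:false}
Theorem~\ref{thm:homo} becomes false if either (a) or (b) is removed from
Assumption~\ref{as:new}, even when $h_r\sqrt{\log p/n_0}\to0$.
\end{proposition}

Without (a), the lasso can interpolate the noise in the target data, so the bound
does not extend to $p\gg n_0$. Without (b), the transitions can turn a small
reward contrast into a contrast of $Q$-functions that is spread over too many
coordinates for the lasso to detect.

\subsection{Theoretical Results for Transition Heterogeneous Tasks}

For general tasks, put $\overline\Sigma=\sum_k\alpha_k\Sigma_k$ and
\begin{gather*}
h=\max_k\Big[\|\beta^{(k)}_r-\beta^{(0)}_r\|_1
+\int\|\beta^{(k)}_\rho(x')-\beta^{(0)}_\rho(x')\|_1\,dx'\Big],\\
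C_\Sigma=1+\max_k\|\overline\Sigma^{-1}(\Sigma_k-\overline\Sigma)\|_1 .
\end{gather*}
In the homogeneous case $h=h_r$ and $C_\Sigma=1$.

\begin{theorem}\label{thm:hetero}
For general tasks, assume the conditions of Theorem~\ref{thm:homo} with $h$ in
place of $h_r$. If $C_\Sigma=O(1)$, then \eqref{eq:rate} holds with
$H=C_\Sigma h$. For arbitrary $C_\Sigma$, it holds after
$\Theta=(\sqrt p\wedge C_\Sigma/\omega)\sqrt{\log p/\nK}$ is added inside the
brackets.
\end{theorem}

\begin{rmk}
For B-splines on quasi-uniform knots, $C_\Sigma=O(1)$ always. Indeed
$\|\Sigma_k\|_1=O(1)$, and in the series
$c_\Sigma\overline\Sigma^{-1}=\sum_{j\ge0}(I-\overline\Sigma/c_\Sigma)^j$ the
$j$-th term has geometrically small spectral norm and $O((j+1)^d)$ nonzero entries
per column (compare \citealp{demko}). For any basis, $\Theta$ is absorbed by
$\sqrt{p/\nK}$ when $C_\Sigma=O(\omega\sqrt{p/\log p})$. We do not know whether it
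can be removed in the remaining cases.
\end{rmk}

\section{Conclusion}

Once \textsc{TransFQI} is compared with exact value iteration, its regret bound
follows from the optimality condition of the lasso and a scalar recursion. The
counterexamples show that the bound depends on the coordinates in which the
penalty is taken, and that the size of the target sample limits the sieve
dimension. It would be useful to know whether a different penalty removes this
limit.

\newpage
\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Notations}

The constants $C$ and $c$, and those implied by $\lesssim$ and $O(\cdot)$, depend
only on $K$, $m$, $d$, $\gamma$, $c_\delta$ and the constants in the hypotheses.
In particular they do not depend on $\tau$. In a vector identity, $O(x)$ is a
vector of Euclidean norm $\lesssim x$. Matrix norms are operator norms. Put
\begin{gather*}
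a_p=p^{-\kappa/d},\qquad
\iota=a_p+\max_k\sqrt{p\log p/n_k},\qquad \gamma_1=(1+\gamma)/2,\\
\psi(\lambda,x)=\sqrt p\,\lambda\wedge\sqrt{\lambda x}\wedge x,\qquad
\eps_k=a_p+\sqrt{p/\nK}+\psi(\lambda_k,C_\Sigma h).
\end{gather*}
Then $\iota\to0$, and $\eps_0$ has the order of the bracket in \eqref{eq:rate}.
In each argument, $\psi$ is nondecreasing, concave and zero at zero, hence
subadditive.

\section{Technical Proof for Theoretical Results}

\paragraph{Proof Sketch for Theorem \ref{thm:homo}.}
Lemma~\ref{lem:ref} shows that the exact value iterates of the tasks have
coefficients within $O(h)$ of one another in $\ell_1$. Lemma~\ref{lem:conc}
bounds the noise, and Lemma~\ref{lem:lasso} treats the lasso.
Lemma~\ref{lem:step} combines them into two bounds for one iteration, from which
the scalar recursions follow. None of the four lemmas uses homogeneity.

\subsection{Proof of Theorem \ref{thm:homo}}

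\paragraph{The norm.}
Let $\bar c$ bound all $\rho^{(k)}$ and $\nu^{(k)}$, and let $\mathcal D$ be the
set of probability densities on $\mathcal X$ that are bounded by $\bar c$. Under
any policy, every state has a density in $\mathcal D$. For $s=1,2$ and a function
$f$ of $(x,a)$, or of $x$ alone, define
\[
\|f\|_{[s]}=\sup_{q\in\mathcal D}\Big(\int\max_a|f(x,a)|^sq(x)\,dx\Big)^{1/s}.
\]
This is equivalent to the Lebesgue $L^s$ norm, because $\nu^{(0)}\in\mathcal D$ is
bounded below. Moreover
$\|P^{(k)}g\|_\infty\le\|g\|_{[1]}\le\|g\|_{[2]}\le\|g\|_\infty$.
Assumptions~\ref{as:data}(c) and~\ref{as:sieve} and the definition of $\omega$
give
\begin{equation}\label{eq:basis}
\|\xi^\top\beta\|_{[2]}\asymp\|\beta\|_2,\qquad
\|\xi^\top\beta\|_{[1]}\lesssim\omega\|\beta\|_1,\qquad
\|\Sigma_k\beta\|_\infty\lesssim\omega\|\xi^\top\beta\|_\infty ,
\end{equation}
and therefore
\begin{equation}\label{eq:interp}
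\|\beta\|_2^2\lesssim\beta^\top\Sigma_0\beta
\lesssim\omega\|\beta\|_1\|\xi^\top\beta\|_\infty .
\end{equation}
A coordinate vector in \eqref{eq:interp} shows that $\omega\gtrsim p^{-1/2}$.
Also $\omega\lesssim1$, since $\mathcal X$ has bounded volume. By
Assumptions~\ref{as:sieve} and~\ref{as:new}(b), the vector
$B_kg=\gamma\int g(x')\beta^{(k)}_\rho(x')\,dx'$ satisfies
\begin{equation}\label{eq:B}
\|\xi^\top B_kg-\gamma P^{(k)}g\|_\infty\lesssim a_p\|g\|_{[1]},\qquad
\|B_kg\|_1\lesssim\|g\|_{[1]}/\omega .
\end{equation}

\paragraph{Exact value iteration.}
Let $Q_{k,0}=\hat Q^{(k)}_0$ and $Q_{k,\tau}=\mathcal T^{(k)}Q_{k,\tau-1}$. These
functions are deterministic and bounded by $R_{\max}/(1-\gamma)$. Define the
errors
\[
e_{k,\tau}=\|\hat Q^{(k)}_\tau-Q_{k,\tau}\|_{[2]},\qquad
\bar e_\tau=\Big(\sum_k\alpha_ke_{k,\tau}^2\Big)^{1/2},
\]
which vanish at $\tau=0$. Telescoping the Bellman equation gives
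\begin{equation}\label{eq:pdl}
v^{\pi^*}-v^{\hat\pi_\Upsilon}
=\sum_{t\ge0}\gamma^t\,\EE_{\hat\pi_\Upsilon}
\big[\max_aQ^*(X_t,a)-Q^*(X_t,A_t)\big].
\end{equation}
As $\hat\pi_\Upsilon$ is greedy, each expectation is at most
$2\|\hat Q^{(0)}_\Upsilon-Q^*\|_{[1]}
\le2e_{0,\Upsilon}+4\gamma^\Upsilon R_{\max}/(1-\gamma)$.
\emph{It therefore suffices to prove that $e_{0,\Upsilon}=O_\PP(\eps_0)$.}

When an iteration $\tau\ge1$ is fixed, $e_k$ and $\bar e$ denote the errors at
$\tau-1$, and $e_k'$ and $\bar e'$ those at $\tau$. We also write
$V_k=\max_aQ_{k,\tau-1}$ and $g_k=\max_a\hat Q^{(k)}_{\tau-1}-V_k$, so that
$\|g_k\|_{[2]}\le e_k$.

\begin{lemma}\label{lem:ref}
For each $\tau\ge0$ there are deterministic vectors $\theta_k=\theta_{k,\tau}$
with $\|Q_{k,\tau}-\xi^\top\theta_k\|_\infty\lesssim a_p$ and
$\|\theta_k-\theta_0\|_1\lesssim h$.
\end{lemma}

\begin{proof}
For $\tau=0$ take $\hat\beta^{(k)}_0$. For $\tau\ge1$ let
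$\theta_0=\beta^{(0)}_r+B_0V_0$ and
$v_k=\beta^{(k)}_r-\beta^{(0)}_r+(B_k-B_0)V_k$. Since $V_k$ is bounded,
$\|v_k\|_1\lesssim h$ and, uniformly in $(x,a)$,
\[
Q_{k,\tau}-Q_{0,\tau}=\xi^\top v_k+\gamma P^{(0)}(V_k-V_0)+O(a_p).
\]
Hence $d_\tau=\|Q_{k,\tau}-Q_{0,\tau}\|_{[1]}$ satisfies
$d_\tau\le\gamma d_{\tau-1}+C(\omega h+a_p)$ and $d_0\lesssim\omega h$. It follows
that $\|V_k-V_0\|_{[1]}\le d_{\tau-1}\lesssim\omega h+a_p$. If $\omega h\le a_p$,
take $\theta_k=\theta_0+v_k$. Otherwise take
$\theta_k=\theta_0+v_k+B_0(V_k-V_0)$ and apply \eqref{eq:B}.
\end{proof}

\paragraph{The noise.}
With sums over $\mathcal S^{(k)}_\tau$, define
$\hat\Sigma_k=n_k^{-1}\sum_i\xi_i\xi_i^\top$ and
\begin{align*}
s_k&=\frac1{n_k}\sum_i\xi_i\big[R_i+\gamma V_k(X_i')-Q_{k,\tau}(X_i,A_i)\big],\\
z_k&=\frac\gamma{n_k}\sum_i\xi_i\big[g_k(X_i')-P^{(k)}g_k(X_i,A_i)\big].
\end{align*}
We use the following case of Corollary~1.3 of \citet{tropp}. Let $D_1,\dots,D_n$
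be $d_1\times d_2$ martingale differences with $\|D_i\|_2\le R$, and suppose that
the conditional means of $D_iD_i^\top$ and $D_i^\top D_i$ have spectral norm at
most $\sigma^2$. Then
\begin{equation}\label{eq:freedman}
\PP\Big(\Big\|\sum_iD_i\Big\|_2\ge x\Big)
\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{n\sigma^2+Rx/3}\Big).
\end{equation}
If $d_1,d_2,R,\sigma^2\lesssim p$ and $p\log p\le n$, this gives
$\|n^{-1}\sum_iD_i\|_2\lesssim\sqrt{p\log p/n}$, with failure probability below
any prescribed power of $1/p$.

\begin{lemma}\label{lem:conc}
For every fixed $v$,
$\EE\|(\hat\Sigma_k-\Sigma_k)v\|_2^2\lesssim p\|v\|_2^2/n_k$. Moreover, on an
event $\mathcal E$ of probability tending to one, for all $k$ and
$\tau\le\Upsilon$,
\[
\|\hat\Sigma_k-\Sigma_k\|_2\lesssim\sqrt{\frac{p\log p}{n_k}},\quad
\|s_k\|_\infty\le\frac{\lambda_k}2,\quad
\|s_k\|_2\lesssim\sqrt{\frac p{n_k}},\quad
\|z_k\|_2\lesssim\iota(e_k+a_p).
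\]
\end{lemma}

\begin{proof}
Condition on the earlier batches and list the current batch trajectory by
trajectory. Let $\mathcal F_i$ be generated by everything up to and including
$(X_i,A_i)$. Each bound below fails with probability less than any prescribed
power of $1/p$, so Assumption~\ref{as:new}(c) allows a union bound over $k$ and
$\tau$.

\emph{Bounds on $\hat\Sigma_k$.} For $j>i$ in the same trajectory as $i+1$, let
$q_{j|i}$ be the density of $X_j$ given $\mathcal F_i$. Since
$q_{i+1|i}\lesssim\mu^{(k)}$, ergodicity gives
$\|q_{j|i}-\mu^{(k)}\|_{L^1}\lesssim\varrho^{j-i}$. The same bound holds in sup
norm, because one transition maps $L^1$ boundedly into $L^\infty$. Thus the Doob
increments of $n_k\hat\Sigma_k$ have the form
\[
D_i=\xi_i\xi_i^\top+\int f_i(x)\sum_ab^{(k)}(a\mid x)\,\xi\xi^\top(x,a)\,dx,
\]
where $f_i=-q_{i|i-1}+\sum_{j>i}(q_{j|i}-q_{j|i-1})$, summed over the trajectory
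of $i$, is bounded by a constant. The integral has spectral norm $O(1)$. Hence
$\|D_i\|_2\lesssim p$ and $D_i^2\preceq Cp\,\xi_i\xi_i^\top+CI$, so that
$\EE[D_i^2\mid\mathcal F_{i-1}]\preceq CpI$. Orthogonality of the increments gives
the second moment bound, and \eqref{eq:freedman} gives the spectral bound.

\emph{Bounds on $s_k$.} The bracket in $s_k$ is the reward noise plus a bounded
centered variable. It is therefore $\sigma^2$-sub-Gaussian given $\mathcal F_i$,
with $\sigma$ a constant that does not depend on $c_\delta$. For a unit vector $v$
and any $l$, successive conditioning gives
$\EE\exp(ln_kv^\top s_k-\frac12l^2\sigma^2n_kv^\top\hat\Sigma_kv)\le1$. Hence
\[
\PP\big(v^\top s_k>x,\ \|\hat\Sigma_k\|_2\le2c_\Sigma\big)
\le\exp\big(-n_kx^2/(4\sigma^2c_\Sigma)\big).
\]
Apply this to the signed coordinate vectors, and to a $\frac12$-net of the unit
sphere with at most $5^{mp}$ points.

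\emph{Bound on $z_k$.} Lemma~\ref{lem:ref} and \eqref{eq:basis} give
$\|g_k\|_\infty\lesssim
\sqrt p\,\|\hat\beta^{(k)}_{\tau-1}-\theta_{k,\tau-1}\|_2+a_p
\lesssim\sqrt p\,(e_k+a_p)$, while $P^{(k)}(g_k^2)\le e_k^2$. After division by
$e_k+a_p$, the summands of $n_kz_k$ are martingale differences with
$R,\sigma^2\lesssim p$, and \eqref{eq:freedman} applies.
\end{proof}

\paragraph{The lasso.}
One deterministic inequality gives all three terms of the task-difference bias.

\begin{lemma}\label{lem:lasso}
Let $G$ be symmetric with eigenvalues in $[c,C]$, and let $\hat\delta$ minimize
$\frac12\delta^\top G\delta-y^\top\delta+\lambda\|\delta\|_1$ over
$\mathbb R^{mp}$. If $y=Gv+s+z$ with $\|s\|_\infty\le\lambda$, then
$\|\hat\delta-v\|_2\lesssim\|z\|_2+\psi(\lambda,\|v\|_1)$.
\end{lemma}

\begin{proof}
Put $x=\hat\delta-v$. Optimality means that $Gx=z-u$, where $u+s$ is a subgradient
of $\lambda\|\cdot\|_1$ at $\hat\delta$. Thus $\|u\|_\infty\le2\lambda$ and
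$u^\top\hat\delta\ge0$. The first fact gives
$\|x\|_2\lesssim\|z\|_2+\sqrt p\,\lambda$. The second gives
\[
c\|x\|_2^2\le x^\top(z-u)\le\|z\|_2\|x\|_2+\|u\|_\infty\|v\|_1 .
\]
Inserting $\|u\|_\infty\le2\lambda$ yields
$\|x\|_2\lesssim\|z\|_2+\sqrt{\lambda\|v\|_1}$. Inserting instead
$\|u\|_\infty\le\|z\|_2+C\|x\|_2$ yields $\|x\|_2\lesssim\|z\|_2+\|v\|_1$.
\end{proof}

\paragraph{One iteration.}
From now on, inequalities between random quantities are asserted on $\mathcal E$.
The previous error of task $k$ feeds back through $t_k=B_kg_k$. By
\eqref{eq:basis} and \eqref{eq:B},
\begin{equation}\label{eq:t}
\|\xi^\top t_k\|_\infty\le(\gamma+C\iota)e_k,\qquad
\|t_k\|_1\lesssim e_k/\omega,\qquad
\|\Sigma_kt_k\|_\infty\lesssim\omega e_k .
\end{equation}
The matrices $M_k=\alpha_k\overline\Sigma^{-1}\Sigma_k$ sum to $I$ and satisfy
$\|M_k\|_2\lesssim\alpha_k$ and $\|M_k\|_1\le\alpha_kC_\Sigma$. For homogeneous
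tasks $M_k=\alpha_kI$. Set
\[
w=\sum_kM_k\theta_k,\qquad \bar t=\sum_kM_kt_k,\qquad
\zeta=\sum_k\alpha_k\|(\hat\Sigma_k-\Sigma_k)(\theta_k-w)\|_2 .
\]
Then $\|\bar t\|_2\lesssim\bar e$. By Lemma~\ref{lem:ref}, \eqref{eq:basis} and
\eqref{eq:interp}, we have $\|\theta_k-w\|_1\lesssim C_\Sigma h$ and
$\|\theta_k-w\|_2^2\lesssim1\wedge\omega h$. Lemma~\ref{lem:conc} and
$p\log^2p\lesssim\nK$ now give
\begin{equation}\label{eq:zeta}
\EE\zeta\lesssim\eps_0,\qquad
\zeta\lesssim\sqrt{\omega h\cdot\frac{p\log p}{\nK}}
\le\omega h+\frac{p\log p}{\nK}\lesssim\omega h+\eps_0 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $u\in\{0,\bar t\}$ and $U_k=\eps_k+\zeta+\iota(e_k+\bar e)+\|u-\bar t\|_2$.
Then
\begin{align}
\hat\beta^{(k)}_\tau&=\theta_k+t_k+O\big(U_k+\psi(\lambda_k,\|t_k-u\|_1)\big),
\label{eq:own}\\
\hat\beta^{(k)}_\tau&=\theta_k+u+O(U_k)
\qquad\text{if }\|\Sigma_k(t_k-u)\|_\infty\le\lambda_k/2.\label{eq:pool}
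\end{align}
\end{lemma}

\begin{proof}
Let $y_k=n_k^{-1}\sum_i\xi_iY_i$. By definition, $y_k-s_k-z_k$ is the average of
$\xi_i\,(Q_{k,\tau}+\gamma P^{(k)}g_k)(X_i,A_i)$. The function in parentheses is
uniformly within $O(a_p+a_pe_k)$ of $\xi^\top(\theta_k+t_k)$. Since
$\|\hat\Sigma_k\|_2\lesssim1$, the Cauchy--Schwarz inequality and the bound on
$z_k$ give
\begin{equation}\label{eq:y}
y_k=\hat\Sigma_k(\theta_k+t_k)+s_k+O(a_p+\iota e_k).
\end{equation}
Step I solves $\sum_k\alpha_k(y_k-\hat\Sigma_k\hat w_\tau)=0$. Substitute
\eqref{eq:y}, subtract the identity
$\sum_k\alpha_k\Sigma_k(\theta_k+t_k-w-\bar t)=0$, and invert
$\sum_k\alpha_k\hat\Sigma_k$. By Lemma~\ref{lem:conc},
\begin{equation}\label{eq:w}
\hat w_\tau=w+\bar t+O\big(a_p+\sqrt{p/\nK}+\zeta+\iota\bar e\big).
\end{equation}
In particular $\hat w_\tau=w+u+O(U_k)$. Step II is the problem of
Lemma~\ref{lem:lasso} with $G=\hat\Sigma_k$ and
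\[
y=y_k-\hat\Sigma_k\hat w_\tau
=\hat\Sigma_k(\theta_k-w)+\hat\Sigma_k(t_k-u)+s_k+O(U_k).
\]
For \eqref{eq:own}, count the feedback as signal: take $v=\theta_k-w+t_k-u$ and
$s=s_k$. For \eqref{eq:pool}, count it as noise: take $v=\theta_k-w$ and
$s=s_k+\Sigma_k(t_k-u)$, and note that
$(\hat\Sigma_k-\Sigma_k)(t_k-u)=O(U_k)$.
\end{proof}

\paragraph{The two recursions.}
Let $L_k=\lambda_k/\omega$, and note that $L_*=\sqrt{\alpha_k}L_k$ does not depend
on $k$. First take $k=0$ and $u=0$. By \eqref{eq:t} and \eqref{eq:own},
\[
e_0'\le\gamma e_0+C\big(\eps_0+\zeta+\bar e+\iota e_0+\sqrt{L_0e_0}\big).
\]
If $e_0\le cL_0$ with $c$ small, then \eqref{eq:pool} applies and the square root
can be omitted. Since $\iota\to0$ and
$C\sqrt{L_0e_0}\le\frac{1-\gamma}4e_0+C'L_0$, we obtain
\begin{equation}\label{eq:rec0}
e_0'\le\gamma_1e_0+C\big(\eps_0+\zeta+\bar e+L_0\,\II\{e_0>cL_0\}\big).
\end{equation}

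Next take $u=\bar t$. Homogeneity, which is used only here, gives
$\bar t=\sum_k\alpha_kt_k$. So $\bar t$ satisfies \eqref{eq:t} with $\bar e$ in
place of $e_k$, and Lemma~\ref{lem:step} yields
\[
e_k'\le\gamma e_k+C\big(U_k+\sqrt{L_k(e_k+\bar e)}\big),\qquad
e_k'\le\gamma\bar e+CU_k\quad\text{if }e_k+\bar e\le2cL_k .
\]
Because $\sqrt{\alpha_k}(e_k+\bar e)\le2\bar e$, the second bound applies to every
$k$ when $\bar e\le cL_*$. Also $\sqrt{\alpha_k}\,\eps_k\le\eps_0$, by the
concavity of $\psi$ and $\sqrt{\alpha_k}\lambda_k\le\lambda_0$. Taking weighted
root mean squares over $k$, and treating the square root as before, we obtain
\begin{equation}\label{eq:recbar}
\bar e'\le\gamma_1\bar e+C\big(\eps_0+\zeta+L_*\,\II\{\bar e>cL_*\}\big).
\end{equation}

\paragraph{Solving the recursions.}
Suppose that $x_0=0$ and
$x_\tau\le\gamma_1x_{\tau-1}+C(\eps+L\,\II\{x_{\tau-1}>cL\})$. Then
\begin{equation}\label{eq:scalar}
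x_\tau\lesssim\eps\quad\text{uniformly in $\tau$ and $L$.}
\end{equation}
Indeed, let $x^*=C\eps/(1-\gamma_1)$. If $x^*\le cL$, induction gives
$x_\tau\le x^*$. Otherwise $L\lesssim\eps$, and
$x_\tau\le C(\eps+L)/(1-\gamma_1)\lesssim\eps$.

Finally, $L_0\wedge\omega h\lesssim\eps_0$, because
$L_0\lesssim\sqrt p\,\lambda_0$, $\omega h\lesssim h$, and the geometric mean of
the two is $\sqrt{\lambda_0h}$. If $\omega h<L_0$, then $\zeta\lesssim\eps_0$ by
\eqref{eq:zeta}. Applying \eqref{eq:scalar} to \eqref{eq:recbar} and then to
\eqref{eq:rec0} gives $e_{0,\Upsilon}\lesssim\eps_0$ on $\mathcal E$. If
$\omega h\ge L_0$, then $L_*\le L_0\lesssim\eps_0$, and the indicator terms are
absorbed by $\eps_0$. Taking expectations on $\mathcal E$ in the two recursions
and using $\EE\zeta\lesssim\eps_0$ gives
$\EE[e_{0,\Upsilon}\II_{\mathcal E}]\lesssim\eps_0$. In both cases
$e_{0,\Upsilon}=O_\PP(\eps_0)$. \qed

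\subsection{Proof of Theorem \ref{thm:hetero}}

Only \eqref{eq:recbar} has to be replaced. In general
$\|t_k-\bar t\|_1\lesssim C_\Sigma(e_k+\bar e)/\omega$, so
\[
\sqrt{\alpha_k}\,\psi(\lambda_k,\|t_k-\bar t\|_1)
\lesssim\sqrt{p\log p/\nK}\wedge\sqrt{C_\Sigma L_*\bar e}.
\]
Thus \eqref{eq:own} with $u=\bar t$ gives
$\bar e'\le\gamma_1\bar e+C(\eps_0+\zeta+\Theta)$. Solving this and
\eqref{eq:rec0} as above yields $e_{0,\Upsilon}=O_\PP(\eps_0+\Theta)$, which is
the claim for arbitrary $C_\Sigma$.

Now let $C_\Sigma=O(1)$, so that $\Theta\lesssim L_*$. Since
$\|\Sigma_k\overline\Sigma^{-1}\|_\infty\le C_\Sigma$, \eqref{eq:t} gives
$\|\Sigma_k\bar t\|_\infty\lesssim\omega\bar e$. As before, \eqref{eq:pool} with
$u=\bar t$ then applies to every task when $\bar e\le cL_*$. Let $A$ be a constant
to be chosen. If $\omega h\ge L_0$ or $cL_*\le A\eps_0$, then
$\Theta\lesssim\eps_0$ and we are done. So assume that $\omega h<L_0$, whence
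$\omega h+\zeta\lesssim\eps_0$, and that $A\eps_0<cL_*$. We show by induction that
$\bar e_\tau\le A\eps_0$. Then \eqref{eq:rec0} and \eqref{eq:scalar} finish the
proof. Eventually $A\iota\le1$ and $A^2\eps_0\le1$, so the constants below do not
depend on $A$.

Suppose that the claim holds before iteration $\tau$. At every iteration up to and
including $\tau$, \eqref{eq:pool} gives
\begin{equation}\label{eq:allpool}
\hat\beta^{(k)}=\theta_k+\bar t+O(\eps_0/\sqrt{\alpha_k})
\quad\text{for all }k.
\end{equation}
Apply this at $\tau-1$. The term $\bar t$ cancels between any two tasks, so by
Lemma~\ref{lem:ref} and \eqref{eq:basis},
\[
\|g_j-g_k\|_{[1]}
\le\|\hat Q^{(j)}_{\tau-1}-\hat Q^{(k)}_{\tau-1}\|_{[1]}
+\|Q_{j,\tau-1}-Q_{k,\tau-1}\|_{[1]}
\lesssim\eps_0/\sqrt{\alpha_j\alpha_k}.
\]
(For $\tau=1$ the left side is zero.) By \eqref{eq:interp},
$\int\|\beta^{(j)}_\rho-\beta^{(k)}_\rho\|_2^2\lesssim\omega h$, so
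Cauchy--Schwarz gives
$\|(B_j-B_k)g_k\|_2\lesssim\sqrt{\omega h}\,e_k\lesssim\eps_0/\sqrt{\alpha_k}$.
Hence
$t_j-t_k=B_j(g_j-g_k)+(B_j-B_k)g_k=O(\eps_0/\sqrt{\alpha_j\alpha_k})$, and
\[
\bar t-\sum_k\alpha_kt_k=\sum_{j,k}\alpha_kM_j(t_j-t_k)=O(\eps_0).
\]
With \eqref{eq:t} and \eqref{eq:allpool}, this gives
$\bar e'\le\gamma_1\bar e+C\eps_0$. The choice $A=C/(1-\gamma_1)$ closes the
induction. \qed

\subsection{Proof of Proposition \ref{prop:false}}

In both examples $\mathcal X=[0,1]$, $m=2$ and $K=T=1$. The initial state and the
behavior policy are uniform, and the initial estimators are zero. The basis is
orthonormal, so $\Sigma_k=I/2$.

\paragraph{Without (a).}
Take $\gamma=0$, $\Upsilon=1$, $\rho\equiv1$ and $\kappa=1$. Both tasks have
$r(x,1)=1$, $r(x,2)=0$ and noise $\pm2$ with equal probabilities, so $h_r=0$. Use
B-splines of order one, that is, $\sqrt p$ times the indicators of $p$ equal
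cells. Let $p=n_0^3$ and $n_1=p^3$. Every hypothesis other than (a) holds, and
\eqref{eq:rate} asserts a regret of $O_\PP(1/p)$.

With probability tending to one, three things happen. The pooled fit is uniformly
within $1/4$ of $r$, by Hoeffding's inequality and a union bound. The target
states fall in distinct cells. At least $n_0/5$ of them have action $2$ and reward
$2$. Step II decouples over cells and actions. On each of these $n_0/5$ cells, its
optimality condition gives
$|\hat Q^{(0)}_1(x,2)-2|\le n_0\lambda_0/\sqrt p\to0$, while
$\hat Q^{(0)}_1(x,1)$ equals the pooled fit and is at most $5/4$. The greedy
action is wrong on these cells, so the regret is at least $n_0/(5p)\gg1/p$.

\paragraph{Without (b).}
Let $J\to\infty$ through powers of $8$. Put $f(x)=J^{-1/4}\sin(2\pi Jx)$ and
$F(x,a)=f(x)\II\{a=2\}$. Take $\gamma=1/2$, no reward noise, and
\[
r^{(k)}(x,a)=(-1)^kx,\qquad
\rho(x'\mid x,a)=1+F(x,a)\,\mathrm{sign}(x'-\tfrac12).
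\]
Use the first $p$ Haar functions, with $p\asymp J\log J$ a power of two, and let
all approximating vectors be Haar coefficients. Let $n_0=J^{4/3}$, $n_1=J^3$ and
$\Upsilon=J$. The uniform density is stationary, and eventually $\rho\ge1/2$.
Every hypothesis other than (b) holds with $\kappa=1/4$ and with constants free of
$J$. The Haar coefficients of $x$ are summable, so $h_r=O(1)$. Up to logarithms,
$\lambda_0$ is $J^{-2/3}$, and $\iota$ and $\sqrt p\,\lambda_0$ are $J^{-1/6}$.
Since $a_p=o(J^{-1/4})$, \eqref{eq:rate} asserts a regret of $o_\PP(J^{-1/4})$.

Functions of period $1/J$ are orthogonal to $\mathrm{sign}(x'-\frac12)$. By
induction, $Q_{k,\tau}=(-1)^k(x+F/8)+\text{const}$ for $\tau\ge2$, and so
$Q^*(\cdot,2)-Q^*(\cdot,1)=f/8$. Let $\theta_k$ be the coefficient vector of
$Q_{k,\tau}$. Lemma~\ref{lem:conc}, \eqref{eq:y} and \eqref{eq:w} remain valid,
since they use neither (b) nor the $\ell_1$ bound of Lemma~\ref{lem:ref}.
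Lemma~\ref{lem:lasso} with $v=\theta_k+t_k-\hat w_\tau$ gives
$e_k'\le\gamma_1e_k+C(a_p+\sqrt p\,\lambda_k)$, so
$e_k\lesssim a_p+\sqrt p\,\lambda_k$ at every iteration. Thus $\bar e$,
$\iota e_0$, $\zeta$ and $\alpha_0$ are all $o(J^{-1/4})$, and \eqref{eq:w} gives
$\hat w_\Upsilon=\theta_1+o(J^{-1/4})$.

At the last iteration, $\theta_0+t_0-\theta_1=v+u$, where $v$ and $u$ are the
coefficient vectors of $2x+c_1$ and $c_2F$ for some bounded $c_1$ and $c_2$. We
have $\|v\|_1\lesssim1$ and $\|u\|_2\lesssim J^{-1/4}$. As $f$ is orthogonal to
every Haar function with support longer than $1/J$, we also have
$\|u\|_\infty\lesssim J^{-3/4}=o(\lambda_0)$. By \eqref{eq:y},
\[
y_0-\hat\Sigma_0\hat w_\Upsilon=\hat\Sigma_0v+(s_0+u/2)+o(J^{-1/4}).
\]
Since $\sqrt{\lambda_0}=o(J^{-1/4})$, Lemma~\ref{lem:lasso} gives
$\hat\beta^{(0)}_\Upsilon=\theta_1+v+o(J^{-1/4})$. The function $\xi^\top v$ does
not depend on the action. Therefore
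\[
\hat Q^{(0)}_\Upsilon(\cdot,2)-\hat Q^{(0)}_\Upsilon(\cdot,1)=-f/8+o(J^{-1/4})
\quad\text{in }L^2 .
\]
The set $\{|f|\ge J^{-1/4}/2\}$ has measure $2/3$, and the greedy action is wrong
on all of it except a part of measure $o(1)$. Every term of \eqref{eq:pdl} is
nonnegative, and the term $t=0$ shows that the regret is at least $cJ^{-1/4}$ on
$\mathcal E$. \qed

\end{document}
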